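\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\TV}{\mathrm{TV}}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}
\title{Minimax strategy for Metropolis algorithms in high dimension: the optimal mixing time is the risk of estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast a Metropolis--Hastings algorithm can be when one proposal kernel has to serve a whole class of targets. We consider any convex class of Gibbs distributions with bounded local interactions and a uniform Poincar\'e inequality. The best worst-case mixing time from a warm start is, up to constants, one plus the minimax Kullback--Leibler risk of estimating the target from a single draw. The optimum is attained by fitting the reference distribution to the current state, as the mixed preconditioned Crank--Nicolson algorithm does for one scale parameter. The optimal rate is $k$ for a regular $k$-parameter class, whatever the dimension $d$. For i.i.d.\ targets with an unknown $\beta$-H\"older density it is $d^{1/(2\beta+1)}$. For heavy-tailed scale mixtures with an unknown centre it is $d^2$, so that there no proposal improves on the order of the random walk.
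\end{abstract}

\section{Introduction}

A Markov chain Monte Carlo (MCMC) algorithm is usually designed for a family of target distributions. Many standard algorithms are \emph{blind}: the proposal does not consult the target, which enters only through the decision to accept. The random-walk Metropolis (RWM) algorithm, the independence sampler and the preconditioned Crank--Nicolson (pCN) algorithm are of this kind. Such methods are natural when the target density is expensive and its derivatives are unavailable \citep{BK}. In high dimension their speeds differ greatly, and one would like to know the best that can be achieved.

For smooth i.i.d.\ targets in dimension $d$, the RWM algorithm needs of order $d$ steps \citep{RGG}. For heavy-tailed scale mixtures of normal distributions, the best rate among RWM algorithms is $d^2$ \citep{K14a}. \citet{K14b} reduced this to $d$ by the mixed pCN (MpCN) algorithm, which infers the variance of its Gaussian reference distribution from the current state; see also \citet{K17}. He suggested that this algorithm is optimal in some sense, and posed the problem of finding a useful notion of optimality. He also observed that it is sensitive to a shift of the target, for which he had no theory.

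Optimality for one fixed target is an empty notion, since the target itself could be the proposal. We therefore fix a class of targets and minimise the worst-case mixing time over \emph{all} proposal kernels. Our main result, for convex classes of weakly dependent Gibbs distributions, is
\begin{equation}\label{slogan}
\text{minimax mixing time}\ \asymp\ 1+\text{minimax risk of estimating the target from one draw}.
\end{equation}
There are no logarithmic losses, and the class may be parametric or nonparametric. Rates from statistical estimation thus become optimal rates for MCMC.

The upper bound comes from extending the idea behind MpCN. We call the result the self-fitting Metropolis (SFM) algorithm. For a target $\prod_{i=1}^d f(x_i)$, it moves from $x$ as follows.
\begin{itemize}
\item Choose a random half $A$ of the coordinates, and estimate $f$ by $\hat f$ from the other half.
\item Put each $i\in A$ in a set $S$ with probability $1/s$, and draw $x_i^*\sim\hat f$ for $i\in S$.
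\item Accept all the new coordinates together with probability
\[
\frac12\min\Big\{1,\prod_{i\in S}\frac{f(x_i^*)\hat f(x_i)}{f(x_i)\hat f(x_i^*)}\Big\}.
\]
\end{itemize}
The number $s$ has the order of the right-hand side of (\ref{slogan}). The estimate uses only the present state, so the algorithm is an ordinary reversible Markov chain.

The closest earlier work on the upper side is that of \citet{LN}. For i.i.d.\ targets and a fixed proposal density, they showed through the limit of one coordinate that the number of refreshed coordinates should be inversely proportional to a Kullback--Leibler divergence. On the lower side, \citet{CPS} bounded the autocorrelation time below by the variance of the log-ratio between the target and the distribution for which the proposal is reversible. Our Proposition \ref{info} is a version of their inequality for a class of targets, and it assumes nothing about the proposal. Sharp worst-case results are known for particular algorithms, notably the Metropolis-adjusted Langevin algorithm \citep{Chewi,WSC}. We know of no earlier result that identifies the optimum over all proposals for a general class.

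Several tools are borrowed. The statistical estimates follow the local entropy method of \citet{LeCam}, \citet{Birge} and \citet{YB}. See \citet{Neykov} for its sharpness under convexity, and \citet{DDDK} for estimation of a Gibbs distribution from one draw. The main step of the upper bound, Lemma \ref{bisect}, is inspired by the bisection method for constrained spin systems \citep{CMRT}. Here it is the density of a random set of coordinates that is halved.

Section \ref{algo} defines the algorithms. Section \ref{theory} states the results and their limits, and Section \ref{proofs} proves them. Appendix \ref{appA} collects estimates for Gibbs distributions, and Appendix \ref{appB} recalls how a weak Poincar\'e inequality gives a mixing time.

\subsection{Notation}
\begin{itemize}
\item For $S\subset\{1,\ldots,d\}$, $x_S$ and $x_{-S}$ are the coordinates of $x$ inside and outside $S$. A \emph{random half} of $S$ keeps each element independently with probability $1/2$.
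\item $\|\nu\|_{\TV}=\sup_A|\nu(A)|$, $\KL$ is the Kullback--Leibler divergence, and $\mathcal L(X)$ is the law of $X$.
\item $\E_\theta$ and $\Var_\theta$ refer to $X\sim P_\theta$. The Dirichlet form of a $P_\theta$-reversible kernel $K_\theta$ is
$\mathcal E_\theta(g)=\frac12\iint(g(y)-g(x))^2P_\theta(\dif x)K_\theta(x,\dif y)$.
\end{itemize}
Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the numbers $\Delta,B,\Gamma$ of Assumption \ref{ass}. We write $a\asymp b$ if $cb\le a\le Cb$.

\section{The SFM algorithm and its competitors}\label{algo}

\subsection{Blind algorithms}

Let $(P_\theta)_{\theta\in\Theta}$ be probability distributions on a standard Borel space.

\begin{definition}[Blind algorithm]
A blind algorithm is a family of Markov kernels $(K_\theta)_{\theta\in\Theta}$ such that $K_\theta$ is $P_\theta$-reversible and, for one Markov kernel $R$,
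\begin{equation}\label{blind}
K_\theta(x,\cdot)\le\delta_x+R(x,\cdot)\qquad\text{for all }\theta\text{ and }x.
\end{equation}
\end{definition}

This covers the Metropolis--Hastings algorithm with proposal $R$, every other reversible acceptance rule, and mixtures of such kernels with fixed weights. In particular it covers RWM, pCN and MpCN. The kernel $R$ may depend on the class $\Theta$ in any way. It need not be local, reversible or absolutely continuous.

\subsection{The SFM algorithm}

Let $(E,\mu)$ be a standard Borel probability space. Fix a graph on $\{1,\ldots,d\}$ with degrees at most $\Delta$, and let $N_i$ consist of $i$ and its neighbours. For a bounded measurable $\theta:E^d\to\mathbb R$, put
\[
P_\theta(\dif x)=p_\theta(x)\mu^d(\dif x),\qquad p_\theta\propto e^{\theta},\qquad
\partial_i\theta(x)=\theta(x)-\int\theta(x)\mu(\dif x_i).
\]
We call $\theta$ \emph{local} if each $\partial_i\theta$ depends only on $x_{N_i}$. The conditional density of $X_i$ given $X_{-i}$ is
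\[
f_i^\theta(x)=e^{\partial_i\theta(x)}\Big/\int e^{\partial_i\theta(x)}\mu(\dif x_i).
\]
By greedy colouring, divide the sites into $q=\Delta^2+1$ colour classes $I_1,\ldots,I_q$ such that the sets $N_i$, $i\in I_k$, are disjoint for each $k$. If $\theta$ is local and $S\subset I_k$, then $\theta-\sum_{i\in S}\partial_i\theta$ does not depend on $x_S$. Hence, given $X_{-S}$, the coordinates in $S$ are independent with densities $f_i^\theta$.

Let $\Theta$ be a set of local functions. Fix a finite set $\mathcal N\subset\Theta$ and a number $s=2^n$, $n\ge0$. The SFM algorithm for $P_\theta$ moves from $x$ as follows.
\begin{enumerate}
\item Choose $k$ uniformly, and let $A$ be a random half of $I_k$. Put each site of $A$ in $S$ independently with probability $1/s$.
\item Maximise the pseudo-likelihood \citep{Besag} of the sites that do not see $A$, breaking ties in a fixed order:
\begin{equation}\label{estimator}
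\hat\theta=\mathop{\mathrm{argmax}}_{\theta'\in\mathcal N}\prod_{j\in J}f_j^{\theta'}(x),\qquad J=\{j:N_j\cap A=\emptyset\}.
\end{equation}
\item Set $x^*_{-S}=x_{-S}$ and draw $x^*_S$ from $P_{\hat\theta}(\,\cdot\,|x_{-S})$.
\item Accept $x^*$ with probability $\frac12\min\{1,\,p_\theta(x^*)p_{\hat\theta}(x)/(p_\theta(x)p_{\hat\theta}(x^*))\}$.
\end{enumerate}

\begin{lemma}\label{reverse}
The SFM algorithm is blind, and its kernels are positive semidefinite. Let $X\sim P_\theta$, let $Y$ be obtained by redrawing $X_S$ from $P_\theta(\,\cdot\,|X_{-S})$, and put $\ell_S=\sum_{i\in S}\log(f_i^\theta/f_i^{\hat\theta})$. Then
\begin{equation}\label{form}
\mathcal E_\theta(g)=\tfrac14\,\E\big[(g(X)-g(Y))^2e^{-\max\{\ell_S(X),\ell_S(Y)\}}\big].
\end{equation}
\end{lemma}

\begin{proof}
Steps 1--3 do not involve $\theta$, which gives (\ref{blind}). The estimate is a function of $(A,x_{-A})$, so the move does not change it. Given $(A,S,x_{-S})$, write $f$ for the conditional target density of $x_S$. Accepted moves from $x$ to $y$ have density $\frac12f(x)f(y)\min\{e^{-\ell_S(x)},e^{-\ell_S(y)}\}$. This is symmetric, which proves reversibility and (\ref{form}). Positivity holds because the chain stays put with probability at least $1/2$.
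\end{proof}

\section{High-dimensional minimax theory}\label{theory}

\subsection{Minimax mixing time}

\citet{K14b} measures convergence on functions of finitely many coordinates. For i.i.d.\ targets, merely permuting the coordinates would pass that test. Since we allow all proposals, we use total variation.

\begin{definition}[Minimax mixing time]
Let $\tau_\delta(K_\theta)$ be the least $t\ge1$ such that $\|\nu K_\theta^t-P_\theta\|_{\TV}\le\delta$ for every probability measure $\nu\le2P_\theta$. Put
\[
T_\delta(\Theta)=\inf_{\text{blind algorithms}}\ \sup_{\theta\in\Theta}\tau_\delta(K_\theta).
\]
\end{definition}

Its statistical counterpart is
\[
\Risk(\Theta)=\inf_{\tilde\theta}\sup_{\theta\in\Theta}\E_\theta\big[\KL(P_\theta|P_{\tilde\theta(X)})\big],
\]
where $\tilde\theta$ ranges over measurable maps with countably many values in $\Theta$. For i.i.d.\ targets this is $d$ times the minimax risk of density estimation from $d$ observations.

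\subsection{Assumption for the class of targets}

\begin{assumption}\label{ass}
The graph has degrees at most $\Delta$, and $\Theta$ is a nonempty convex set of local functions. Every $\theta\in\Theta$ satisfies $|\partial_i\theta|\le B$ for all $i$, and
\begin{equation}\label{poincare}
\Var_\theta(g)\le\Gamma\sum_{i=1}^d\E_\theta[\Var_\theta(g|X_{-i})]\qquad(g\in L^2(P_\theta)).
\end{equation}
\end{assumption}

Inequality (\ref{poincare}) says that the single-site Gibbs sampler has relaxation time at most $\Gamma d$. It holds with $\Gamma=1$ for product targets, by the Efron--Stein inequality. It also holds under Dobrushin's uniqueness condition \citep{Wu}. No symmetry or smoothness is assumed, and $\mu$ may be discrete or have arbitrarily heavy tails.

We measure the size of $\Theta$ in the seminorm
\[
\|a\|^2=\sum_{i=1}^d\int(\partial_ia)^2\dif\mu^d .
\]
Let $M(\epsilon)$ be the supremum of the cardinalities of finite subsets of $\Theta$ whose pairwise distances lie in $[\epsilon,4\epsilon]$. Set
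\[
D=\sup\big(\{1\}\cup\{\epsilon^2:\log M(\epsilon)\ge\epsilon^2\}\big).
\]
The diameter of $\Theta$ is at most $2B\sqrt d$, so $D\le\max\{1,4B^2d\}$.

\subsection{Main results}

\begin{theorem}\label{main}
Under Assumption \ref{ass}, we have $1+\Risk(\Theta)\asymp D$. Moreover, there are $c,C,\delta_0>0$, depending only on $\Delta,B,\Gamma$, such that the following hold for $0<\delta\le\delta_0$.
\begin{enumerate}
\item[(i)] For suitable $\mathcal N$ and $s$, the SFM algorithm satisfies
\[
\sup_{\theta\in\Theta}\tau_\delta(K_\theta)\le C\big(\Risk(\Theta)+\log(1/\delta)\big)\log(1/\delta).
\]
\item[(ii)] If $\Risk(\Theta)\ge C$, every blind algorithm satisfies
\[
\sup_{\theta\in\Theta}\tau_\delta(K_\theta)\ge c\,\Risk(\Theta)\log(1/\delta).
\]
\end{enumerate}
In particular $T_\delta(\Theta)\asymp1+\Risk(\Theta)$, with constants that also depend on $\delta$.
\end{theorem}

\begin{proof}
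Lemma \ref{estlem} gives $\Risk(\Theta)\le CD$, and Lemma \ref{fano} gives the converse when $D$ is large. Part (i) is then Proposition \ref{upper}, and part (ii) is Proposition \ref{lower}. When the risk is bounded, the last lower bound is just $\tau_\delta\ge1$.
\end{proof}

For large risk, the two bounds match in $\delta$ as well, as long as $\delta\ge e^{-\Risk(\Theta)}$. Here are three consequences.

\begin{corollary}\label{rates}
Suppose that Assumption \ref{ass} holds, and fix $\delta\le\delta_0$. The constants below do not depend on $d$ or $k$.
\begin{enumerate}
\item[(a)] If $\Theta$ has affine dimension $k\ge1$, then $T_\delta\le Ck$. If it also contains a $k$-dimensional $\|\cdot\|$-ball of radius $r\sqrt k$, with $r>0$ fixed, then $T_\delta\asymp k$.
\item[(b)] Let $\mu$ be uniform on $[0,1]$ and $\theta(x)=\sum_ih(x_i)$, where $h$ ranges over a H\"older ball of smoothness $\beta>0$. Then $T_\delta\asymp d^{1/(2\beta+1)}$.
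\item[(c)] With the same $\mu$, let $\theta(x)=\sum_{i<d}h(x_i,x_{i+1})$, where $h$ ranges over a small $\beta$-H\"older ball about $0$ on $[0,1]^2$. Then $T_\delta\asymp d^{1/(\beta+1)}$.
\end{enumerate}
\end{corollary}

The proof is in Section \ref{entropy}. As an instance of (a), take an Ising model of bounded degree whose inverse temperature and field are unknown and small. One proposal mixes in a bounded number of steps for all these models, however large the graph.

The lower bound rests on an inequality that holds on any state space.

\begin{proposition}[Information inequality]\label{info}
Let the $P_\theta$ have positive densities $p_\theta$ with respect to a $\sigma$-finite measure, and let $(K_\theta)$ be blind. Let $\pi$ be a prior for which $p_\theta(x)$ and $K_\theta(x,\cdot)$ are jointly measurable and $\overline p=\int p_\theta\,\pi(\dif\theta)$ is finite. Put $\iota_\theta=\log(p_\theta/\overline p)$. Then
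\[
\int\mathcal E_\theta(\iota_\theta)\,\pi(\dif\theta)\le1 .
\]
\end{proposition}

Thus the worst-case relaxation time is at least $\int\Var_\theta(\iota_\theta)\pi(\dif\theta)$. In channel coding this quantity is called the conditional information variance \citep{PPV}.

\citet[Section 30.5]{MacKay} pointed out that a Metropolis step learns at most one bit about the target. The next theorem shows that $\Risk(\Theta)$ also bounds the number of bits needed to forget the initial state. It applies to adaptive and non-reversible methods too.

\begin{theorem}\label{bits}
Suppose that Assumption \ref{ass} holds. A randomised procedure receives $X\sim P_\theta$, asks at most $b$ adaptively chosen yes-or-no questions about $\theta$, and returns $Y$. If $\|\mathcal L(X,Y)-P_\theta\otimes P_\theta\|_{\TV}\le1/2$ for every $\theta\in\Theta$, then $b\ge c\,\Risk(\Theta)-C$.
\end{theorem}

Finally we return to the shifted heavy-tailed targets of \citet{K14b}, which lie outside Assumption \ref{ass}. Here kernels are taken to be measurable in the shift.

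\begin{theorem}\label{heavy}
Let $Q$ have a positive continuous density on $(0,\infty)$. Let $P_\xi$ be the law of $\xi+\sqrt ZW$, where $Z\sim Q$ and $W\sim N_d(0,I_d)$ are independent. Let $\xi$ range over the centred Euclidean ball $\Xi_d$ of radius $2\sqrt d$. For every sufficiently small $\delta$ there are $c,C>0$, depending only on $Q$ and $\delta$, such that
\[
cd^2\le T_\delta(\Xi_d)\le Cd^2\qquad\text{for all large }d.
\]
The upper bound is attained by the lazy RWM algorithm with increments $N_d(0,I_d/d)$.
\end{theorem}

\subsection{Discussion}

\begin{itemize}
\item Theorem \ref{main} shows that the principle of MpCN, fitting the reference distribution to the current state, is minimax optimal. It does not assert this of the MpCN kernel itself. By Theorem \ref{heavy}, no blind algorithm, MpCN included, has rate $d$ on heavy-tailed targets once each coordinate of the centre is uncertain.
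\item We count steps, that is, evaluations of the target. The estimate (\ref{estimator}) may be expensive to compute. The proof of the upper bound uses it only through (\ref{insample}), so any estimator based on $(A,x_{-A})$ with that property will do.
\item Proposals that use the gradient of the target, or a pilot run on it, are not blind. For non-reversible methods, Theorem \ref{bits} concerns independence from the initial state. We do not determine their mixing time from a warm start.
\item The upper bound is for warm starts, and Proposition \ref{upper} allows any degree of warmness. We claim neither a uniform spectral gap nor a bound from an arbitrary initial point.
\end{itemize}

\section{Proofs}\label{proofs}

For $a=\theta-\theta'$ with $\theta,\theta'\in\Theta$, write
\[
h_i^a(x)=\int(\partial_ia)^2\mu(\dif x_i),\qquad v_i(a)=\int h_i^a\,\dif\mu^d,\qquad H^a=\sum_ih_i^a .
\]
Then $\|a\|^2=\sum_iv_i(a)$ and $0\le h_i^a\le4B^2$, and $h_i^a$ depends only on $x_{N_i\setminus\{i\}}$. Lemma \ref{local} compares these quantities with the usual divergences.

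\subsection{The information inequality}

\begin{proof}[Proof of Proposition \ref{info}]
Let $\vartheta\sim\pi$, $X\sim P_\vartheta$, $Y\sim K_\vartheta(X,\cdot)$ and $U=\iota_\vartheta(Y)-\iota_\vartheta(X)$. Write $\dif x$ for the dominating measure. By (\ref{blind}),
\begin{align*}
\E[e^U]&\le1+\iiint\frac{p_\theta(y)\overline p(x)}{p_\theta(x)\overline p(y)}\,p_\theta(x)\,R(x,\dif y)\,\dif x\,\pi(\dif\theta)\\
&=1+\iint\overline p(x)R(x,\dif y)\,\dif x=2 .
\end{align*}
We integrated over $\theta$ first, which is possible because $R$ does not depend on it. By reversibility $U$ and $-U$ have the same law. Hence $1+\E[U^2]/2\le\E[\cosh U]\le2$.
\end{proof}

\begin{lemma}\label{infomix}
In the setting of Proposition \ref{info}, let $g_\theta=\varphi_\theta(\iota_\theta/L)$, where $L>0$ and $\varphi_\theta:\mathbb R\to[-1,1]$ is $1$-Lipschitz and measurable in $\theta$. Put $v=\int\Var_\theta(g_\theta)\pi(\dif\theta)$. If $vL^2\ge2$, then
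\[
\sup_\theta\tau_\delta(K_\theta)\ge\frac{vL^2}4\log\frac v{4\delta}.
\]
\end{lemma}

\begin{proof}
Suppose that the supremum $\tau$ is finite, and take an even $t\in[\tau,2\tau]$. Let $\overline g_\theta=g_\theta-P_\theta(g_\theta)$. Start from $\nu=(1+\overline g_\theta/2)P_\theta\le2P_\theta$ and test against $g_\theta$. This gives $\langle\overline g_\theta,K_\theta^t\overline g_\theta\rangle\le4\delta$ in $L^2(P_\theta)$.

Average over $\pi$ the spectral measures of $\overline g_\theta$ for $K_\theta$. The result has mass $v$. By Proposition \ref{info}, $\int\mathcal E_\theta(g_\theta)\pi(\dif\theta)\le L^{-2}$, so its barycentre is at least $1-1/(vL^2)\ge1/2$. Jensen's inequality gives
\[
4\delta\ge v\big(1-1/(vL^2)\big)^t\ge v\exp\big(-4\tau/(vL^2)\big).\qedhere
\]
\end{proof}

\subsection{Convergence of the SFM algorithm}

For a product measure, redrawing a fraction $1/s$ of the coordinates has spectral gap $1/s$. The Metropolis step rejects a fixed proportion of these moves, and the rejected ones could be exactly those that change a given function. A direct perturbation argument would need a rejection probability of order $1/s$. The next lemma avoids this by comparing each fraction only with twice that fraction.

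\begin{lemma}\label{bisect}
Let $\nu=\bigotimes_{i\in A}\nu_i$ be a finite product of probability measures, $b\ge1$ and $s=2^n$. Let $\ell_i$ be a function of $x_i$ with $|\ell_i|\le b$. Put $\sigma_i=|\nu_i(\ell_i)|+\nu_i(\ell_i^2)$, and assume $\sum_i\sigma_i\le bs$. Let $X\sim\nu$, let $S$ contain each $i$ independently with probability $1/s$, and let $Y$ be $X$ with the coordinates in $S$ redrawn. Write $\ell_S=\sum_{i\in S}\ell_i$. Then, for $|g|\le1$,
\[
\Var_\nu(g)\le s\,\E\big[(g(X)-g(Y))^2;\ \ell_S(X)\le C,\ \ell_S(Y)\le C\big]+Ce^{-cs},
\]
where $c$ and $C$ depend only on $b$.
\end{lemma}

\begin{proof}
Let $S_n=A$, and let $S_m$ be a random half of $S_{m+1}$. Then $S_0$ has the law of $S$. Let $Y^m$ be $X$ with the coordinates in $S_m$ redrawn. With $\kappa=30000\,b^2$, define
\begin{gather*}
\Phi(x,S)=\max\Big\{\sum_{i\in S}\ell_i(x_i),\ \sum_{i\in S}\ell_i(x_i)^2,\ 2\sum_{i\in S}\sigma_i\Big\},\qquad t_m=\kappa(2^m+2^{2m/3}),\\
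W_m=\E\big[(g(X)-g(Y^m))^2;\ \Phi(X,S_m)\le t_m,\ \Phi(Y^m,S_m)\le t_m\big].
\end{gather*}
We claim that
\begin{equation}\label{step}
W_{m+1}\le\frac{2W_m}{1-4\eta_m},\qquad \eta_m=\frac{700\,b^2}{\kappa}2^{-m/3}.
\end{equation}
To prove it, condition on $S'=S_{m+1}$ and on $X_{-S'}$. Write $t=t_{m+1}$ and $Y=Y^m$, and put
\[
G=\{x:\Phi(x,S')\le t\},\qquad
\Omega=\{X\in G,\ Y\in G,\ \Phi(X,S_m)\le t_m,\ \Phi(Y,S_m)\le t_m\}.
\]

We first show that
\begin{equation}\label{escape}
\Prob(\Omega^c|X=x)\le\eta_m\qquad\text{for every }x\in G.
\end{equation}
There are seven sums to control, and each has independent terms indexed by $S'$.
\begin{itemize}
\item The three sums in $\Phi(x,S_m)$ have means at most $t/2$. They must not exceed $t_m$.
\item The first two sums in $\Phi(Y,S_m)$ have means at most $t/4$. They must not exceed $t_m$.
\item The first two sums in $\Phi(Y,S')$ have means at most $3t/4$. They must not exceed $t$.
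\end{itemize}
Since $x\in G$, $|\ell_i|\le b$ and $\sigma_i\le2b^2$, each sum has variance at most $b^2t\le4b^2\kappa2^m$. Both $t_m-t/2$ and $t/4$ are at least $\kappa2^{2m/3}/5$. Chebyshev's inequality now gives (\ref{escape}).

If $G$ is null, the conditional contribution to $W_{m+1}$ is zero. Otherwise let $u=(g-\E[g|G])1_G$, which has mean zero. Apply the Efron--Stein inequality to the two blocks $S_m$ and $S'\setminus S_m$. These have the same law, so
\[
\E[u(X)^2]\le\E[(u(X)-u(Y))^2].
\]
The pair $(X,Y)$ is exchangeable given $S_m$, and $\Omega$ is symmetric in it. By (\ref{escape}), the part of the right-hand side on $\Omega^c$ is at most $4\E[u(X)^2;\Omega^c]\le4\eta_m\E[u(X)^2]$. Therefore
\[
(1-4\eta_m)\E[u(X)^2]\le\E[(g(X)-g(Y))^2;\Omega].
\]
The right-hand side is at most the conditional contribution to $W_m$. The conditional contribution to $W_{m+1}$ equals $2\Prob(X\in G)\E[u(X)^2]$. This proves (\ref{step}).

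By the choice of $\kappa$, $\sum_m4\eta_m\le1/2$. Hence $W_n\le2sW_0$. Since $\sum_i\sigma_i\le bs$ and $t_n\ge\kappa s$, Bernstein's inequality gives $\Prob(\Phi(X,A)>t_n)\le2e^{-cs}$. As $Y^n$ is an independent copy of $X$, we get $2\Var_\nu(g)\le W_n+16e^{-cs}$. The lemma follows because $t_0=2\kappa$.
\end{proof}

From now on $\mathcal N$ is the net of Lemma \ref{net}.

\begin{lemma}\label{estlem}
Let $X\sim P_\theta$, and let $A$ be either empty or an independent random half of a colour class. For all $s>0$, the estimate (\ref{estimator}) satisfies $\Prob(\|\theta-\hat\theta\|^2>s)\le e^{CD-cs}$ and
\begin{equation}\label{insample}
\Prob\big(H^{\theta-\hat\theta}(X)>s\big)\le e^{CD-cs}.
\end{equation}
In particular $\Risk(\Theta)\le CD$.
\end{lemma}

\begin{proof}
For $\theta'\in\mathcal N$, put $a=\theta-\theta'$, $\ell_j=\log(f_j^\theta/f_j^{\theta'})$ and
\[
\Lambda(\theta')=\sum_{j\in J}\ell_j(X),\qquad H_J=\sum_{j\in J}h_j^a(X).
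\]
Thus $\hat\theta$ minimises $\Lambda$. By Lemma \ref{local}(i), there are $c_1\in(0,1]$ and $C_1$ with
\[
\E[e^{-\ell_j/2}|X_{-j}]\le e^{-c_1h_j^a},\qquad \E[e^{\ell_j}|X_{-j}]\le e^{C_1h_j^a}.
\]
Use conditional independence within each colour class, and then H\"older's inequality across the $q$ classes. This gives
\begin{equation}\label{two}
\E\big[e^{(c_1H_J-\Lambda(\theta')/2)/q}\big]\le1,\qquad \E\big[e^{(\Lambda(\theta')-C_1H_J)/q}\big]\le1 .
\end{equation}

Choose a class $I_l$ with $\sum_{j\in I_l}v_j(a)\ge\|a\|^2/q$. The events $\{j\in J\}$, $j\in I_l$, are independent. Each has probability at least $1/2$, because $N_j$ meets any colour class at most once. By Lemma \ref{local}(ii),
\[
\E[e^{-c_1H_J/q}]\le\prod_{j\in I_l}\tfrac12\big(1+e^{-cv_j(a)}\big)\le e^{-c\|a\|^2}.
\]
With (\ref{two}) and the Cauchy--Schwarz inequality, this gives $\E[e^{-\Lambda(\theta')/(4q)}]\le e^{-c_2\|a\|^2}$ for a constant $c_2>0$.

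Take $\theta_*\in\mathcal N$ with $\|\theta-\theta_*\|^2\le2D$. The second bound in (\ref{two}), together with (\ref{Hmgf}), gives $\Prob(\Lambda(\theta_*)>u)\le e^{CD-cu}$ for $u>0$. Put $u=qc_2s$. By Lemma \ref{net},
\begin{align*}
\Prob(\|\theta-\hat\theta\|^2>s)&\le\Prob(\Lambda(\theta_*)>u)+\sum_{\theta'\in\mathcal N:\,\|\theta-\theta'\|^2>s}\Prob(\Lambda(\theta')\le u)\\
&\le e^{CD-cu}+e^{-c_2s/4}\sum_{\theta'\in\mathcal N}e^{-c_2\|\theta-\theta'\|^2/2}\le e^{CD-cs}.
\end{align*}

By the same lemma, at most $e^{CD+r}$ points of $\mathcal N$ lie within squared distance $r$ of $\theta$. A union bound with (\ref{Hmgf}) shows that the left-hand side of (\ref{insample}) is at most $e^{CD-cr}+e^{CD+Cr-s/q}$. Take $r$ to be a small multiple of $s$. For the risk, take $A=\emptyset$, integrate the first tail bound and use Lemma \ref{local}(iii).
\end{proof}

\begin{proposition}\label{upper}
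Let $w\ge2$, $0<\delta\le1/2$ and $L=\log(w/\delta)$. There is a choice of $s$ for which the SFM algorithm satisfies $\|\nu K_\theta^t-P_\theta\|_{\TV}\le\delta$ for all $\theta\in\Theta$, all probability measures $\nu\le wP_\theta$ and all $t\ge C(D+L)L$.
\end{proposition}

\begin{proof}
Let $|g|\le1$. By Lemma \ref{block}, $\Var_\theta(g)\le C\,\E[\Var_\theta(g|X_{-A})]$. Condition on $(A,X_{-A})$. The law of $X_A$ is then a product, and $\hat\theta$ and $\sum_{i\in A}h_i^{\theta-\hat\theta}(X)$ are fixed. By (\ref{insample}), this sum is at most $s$ except with probability $e^{CD-cs}$.

When the sum is at most $s$, Lemma \ref{local}(i) shows that Lemma \ref{bisect} applies to $\ell_i=\log(f_i^\theta/f_i^{\hat\theta})$, with $b$ depending only on $B$. Otherwise we bound the conditional variance by $1$. Averaging and using (\ref{form}), we obtain
\[
\Var_\theta(g)\le Cs\,\mathcal E_\theta(g)+e^{CD-cs}.
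\]
Let $s$ be the first power of two above a large multiple of $D+L$, and apply Lemma \ref{wpi}.
\end{proof}

\subsection{Lower bounds for Gibbs targets}

In this section $D$ exceeds a sufficiently large constant. Choose $\epsilon^2\in[D/2,D]$ and a finite $F_0\subset\Theta$ with $|F_0|\ge e^{\epsilon^2}$ and pairwise distances in $[\epsilon,4\epsilon]$. Fix $\theta_0\in F_0$. For $\lambda\in(0,1]$, let $\pi$ be uniform on
\[
F=\theta_0+\lambda(F_0-\theta_0)\subset\Theta.
\]
Let $\vartheta\sim\pi$ and $X\sim P_\vartheta$, and let $\vartheta'$ be a conditionally independent copy of $\vartheta$ given $X$. Write $\mathcal I=\E[\iota_\vartheta(X)]$ for the mutual information.

\begin{lemma}\label{fano}
There is a constant $\lambda>0$ such that
\[
\mathcal I+1\le\epsilon^2/8,\qquad \E\big[H^{\vartheta-\vartheta'}(X)\big]\ge c\epsilon^2.
\]
Moreover $\Risk(\Theta)\ge cD$.
\end{lemma}

\begin{proof}
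We have $\mathcal I\le\E[\KL(P_\vartheta|P_{\theta_0})]\le C\lambda^2\epsilon^2$. By (\ref{Hmgf}), there is $c_3\in(0,1]$ such that $P_\theta(H^a\le c_3\epsilon^2)\le e^{-c_3\epsilon^2}$ whenever $\theta\in\Theta$ and $a$ is the difference of two distinct points of $F_0$. Note that $H^{\lambda a}=\lambda^2H^a$. Let
\[
\Omega=\{H^{\vartheta-\vartheta'}(X)\le c_3\lambda^2\epsilon^2\}.
\]
If $\vartheta'$ were drawn from $\pi$ independently of $(\vartheta,X)$, then $\Omega$ would have probability at most $2e^{-c_3\epsilon^2}$. The divergence of the true joint law from that law is $\mathcal I$. The data processing inequality gives
\[
\Prob(\Omega)\le\frac{\mathcal I+\log2}{c_3\epsilon^2-\log2}.
\]
Fix $\lambda$ so small that, for large $D$, this is at most $1/2$ and $\mathcal I+1\le\epsilon^2/8$. The second inequality of the lemma follows.

Since $\{\vartheta=\vartheta'\}\subset\Omega$, every estimator $\tilde\theta$ satisfies
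\[
\lambda^2\epsilon^2/2\le\E\|\vartheta-\vartheta'\|^2\le4\E\|\vartheta-\tilde\theta(X)\|^2.
\]
Now use Lemma \ref{local}(iii).
\end{proof}

We keep this $\lambda$. To use Lemma \ref{infomix} we need a lower bound on the fluctuations of $\iota_\theta$. We get it by finding a sum of local functions that is strongly correlated with $\iota_\theta$.

\begin{proposition}\label{lower}
There is a constant $\delta_0>0$ such that every blind algorithm satisfies $\sup_\theta\tau_\delta(K_\theta)\ge cD\log(1/\delta)$ for $\delta\le\delta_0$.
\end{proposition}

\begin{proof}
Let $\overline f_i$ be the conditional density of $X_i$ given $X_{-i}$ under $\overline p$. For each $x_i$, it is the conditional mean of $f_i^\vartheta(x_i,X_{-i})$ given $X_{-i}$. In particular it takes values in $[e^{-2B},e^{2B}]$. In this proof, integrals are over $\mu(\dif x_i)$ with $x_{-i}=X_{-i}$. Put
\[
V=\sum_i\E\int(f_i^\vartheta-\overline f_i)^2 .
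\]
A conditional mean minimises the mean squared error, so $V\le\sum_i\E\int(f_i^\vartheta-f_i^{\theta_0})^2\le C\epsilon^2$. The pairs $(\vartheta,X)$ and $(\vartheta',X)$ have the same law, so by Lemma \ref{fano},
\[
4V\ge\sum_i\E\int(f_i^\vartheta-f_i^{\vartheta'})^2\ge c\,\E[H^{\vartheta-\vartheta'}(X)]\ge c\epsilon^2.
\]
Thus $V\asymp\epsilon^2$. For each $i$,
\begin{equation}\label{split}
\iota_\theta=\log(f_i^\theta/\overline f_i)+(\text{a function of }x_{-i}).
\end{equation}
Let $\zeta=\iota_\vartheta(X)-P_\vartheta(\iota_\vartheta)$. By (\ref{poincare}) and (\ref{split}), $\E[\zeta^2]\le CV\le C\epsilon^2$.

Now define
\[
u_i=1-\frac{f_i^{\theta_0}(X)}{f_i^\vartheta(X)},\qquad u=\sum_iu_i .
\]
Each $u_i$ is bounded and has mean zero given $(\vartheta,X_{-i})$. By (\ref{split}),
\[
\E[u_i\zeta]=\E\int f_i^\vartheta\log\frac{f_i^\vartheta}{\overline f_i}-\E\int f_i^{\theta_0}\log\frac{f_i^\vartheta}{\overline f_i}.
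\]
The last expectation is nonpositive, by Jensen's inequality given $X_{-i}$. The first integral is a Kullback--Leibler divergence between bounded densities. Summing over $i$ gives
\begin{equation}\label{corr}
\E[u\zeta]\ge cV\ge c\epsilon^2 .
\end{equation}

Given $(\vartheta,X_{-I_k})$, the $u_i$ with $i\in I_k$ are independent, centred and bounded, with variances at most $Ch_i^{\vartheta-\theta_0}(X)$. The conditional fourth moment of their sum is therefore at most $C(H^2+H)$, where $H=H^{\vartheta-\theta_0}(X)$. By (\ref{Hmgf}), $\E[H^2]\le C\epsilon^4$. Summing over the colour classes, $\E[u^4]\le C\epsilon^4$.

Let $g=g_\vartheta(X)$ be $\zeta/(L_0\epsilon)$ truncated to $[-1,1]$. By the inequalities of H\"older and Chebyshev,
\[
|\E[u(\zeta-L_0\epsilon g)]|\le\E[u^4]^{1/4}\,\E[\zeta^2]^{1/2}\,\Prob(|\zeta|>L_0\epsilon)^{1/4}\le C\epsilon^2L_0^{-1/2}.
\]
For a large constant $L_0$, (\ref{corr}) then gives $\E[ug]\ge c\epsilon$. Since $\E[u|\vartheta]=0$,
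\[
v=\int\Var_\theta(g_\theta)\pi(\dif\theta)\ge\frac{\E[ug]^2}{\E[u^2]}\ge c_4
\]
for a constant $c_4\in(0,1]$. Apply Lemma \ref{infomix} with $L=L_0\epsilon$, and take $\delta_0=(c_4/4)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bits}]
For bounded $D$ there is nothing to prove, so we may use the prior above. Let $R(x,\cdot)$ be the law of the output when the answers are replaced by fair coin tosses. The coins give the correct answers with probability at least $2^{-b}$. Hence $\mathcal L(Y|X=x)\le2^bR(x,\cdot)$ for every $\theta$.

Let $r(x,y)$ be the density of the absolutely continuous part of $\mu^d(\dif x)R(x,\dif y)$ with respect to $\mu^d\otimes\mu^d$. The hypothesis gives
\[
\iint p_\theta(x)\min\{p_\theta(y),2^br(x,y)\}\,\mu^d(\dif x)\mu^d(\dif y)\ge\tfrac12 .
\]
Since $\E[e^{-\iota_\vartheta(X)}]=1$, the positive part of $\iota_\vartheta(X)$ has mean at most $\mathcal I+1$. Thus $\Prob(\iota_\vartheta(X)>\epsilon^2/2)\le1/4$. Define the truncated posterior weights
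\[
w_\theta(x)=|F|^{-1}e^{\iota_\theta(x)}1_{\{\iota_\theta(x)\le\epsilon^2/2\}}.
\]
Each is at most $e^{-\epsilon^2/2}$, and their sum is at most $1$. Average over $\pi$, and bound the minimum by the geometric mean. Then use the Cauchy--Schwarz inequality in $y$ and Lemma \ref{local}(iii):
\begin{align*}
\tfrac14&\le2^{b/2}\iint\overline p(x)\sqrt{r(x,y)}\sum_{\theta\in F}w_\theta(x)\sqrt{p_\theta(y)}\,\mu^d(\dif x)\mu^d(\dif y)\\
&\le2^{b/2}\big(e^{-\epsilon^2/2}+e^{-c\epsilon^2}\big)^{1/2}.
\end{align*}
Hence $b\ge cD-C$.
\end{proof}

\subsection{The heavy-tailed case}

\begin{proof}[Proof of Theorem \ref{heavy}]
Constants in this proof depend on $Q$ and $\delta$, and $|\cdot|$ is the Euclidean norm.

\emph{Lower bound.} Let $Z'$ be any positive random variable independent of $W$, with a law that does not depend on $d$. Let $p$ be the density of $Y=\sqrt{Z'}W$. Then, in probability,
\begin{equation}\label{aep}
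d^{-1}\log p(Y)\to-\tfrac12\log(2\pi eZ').
\end{equation}
Indeed, $|Y|^2/d\to Z'$, and maximising the normal density over its variance gives $p(Y)\le(2\pi e|Y|^2/d)^{-d/2}$. For the opposite bound, keep only the variances within $\eta$ of $Z'$. These have positive mixing mass almost surely, and we let $d\to\infty$ and then $\eta\to0$.

Take as prior $N_d(0,I_d)$ conditioned on $\Xi_d$. The conditioning changes the joint law of $(\xi,Z,X)$ by $o(1)$ in total variation. It therefore changes $\log\overline p(X)$ by $o_{\Prob}(1)$. Without it, $X$ is $N_d(0,(1+Z)I_d)$ given $Z$. Applying (\ref{aep}) with $Z'=Z$ and with $Z'=1+Z$, we obtain
\[
\iota_\xi(X)/d-\tfrac12\log(1+1/Z)\to0\qquad\text{in probability}.
\]
Put $g_\xi=\tanh(\iota_\xi/d)$. Since $Z$ is independent of $\xi$, the average variance $v$ of $g_\xi$ converges to the variance of $\tanh(\frac12\log(1+1/Z))$, which is positive. Lemma \ref{infomix} with $L=d$ gives the lower bound.

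\emph{Upper bound.} We use a mixture decomposition; see \citet{Qin} for a general treatment and earlier references. By translation invariance take $\xi=0$. Let $\mathcal E^z$ and $\Var^z$ refer to the same algorithm with target $N_d(0,zI_d)$. The minimum of two integrals is at least the integral of the minimum, so $\mathcal E_0(g)\ge\int\mathcal E^z(g)Q(\dif z)$.

Theorem 1 of \citet{ALPW24} implies that RWM with target $N_d(0,zI_d)$ and increments $N_d(0,I_d/d)$ has spectral gap at least a universal multiple of $e^{-2/z}/(zd)$. Choose an interval $[z_0,z_1]\subset(0,\infty)$ of $Q$-mass at least $1-\delta^2/4$. Then
\[
\int_{z_0}^{z_1}\Var^z(g)\,\dif z\le Cd\,\mathcal E_0(g).
\]
Let $|g|\le1$, and let $G(z)$ be the mean of $g$ under $N_d(0,zI_d)$. Its derivative is the covariance of $g$ and $|X|^2/(2z^2)$, so $G'(z)^2\le d\,\Var^z(g)/(2z^2)$. Therefore
\[
\Var_0(g)\le\int_{z_0}^{z_1}\big\{\Var^z(g)+(G(z)-G(z_0))^2\big\}Q(\dif z)+\delta^2\le Cd^2\mathcal E_0(g)+\delta^2 .
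\]
Lemma \ref{wpi} completes the proof.
\end{proof}

\appendix

\section{Some estimates for Gibbs distributions}\label{appA}

Assumption \ref{ass} holds throughout this appendix.

\subsection{Divergences}

\begin{lemma}\label{local}
Let $\theta,\theta',\theta''\in\Theta$ and $a=\theta-\theta'$. Write $f=f_i^\theta$, $f'=f_i^{\theta'}$ and $\ell=\log(f/f')$.
\begin{enumerate}
\item[(i)] We have $e^{-2B}\le f\le e^{2B}$. For every $x_{-i}$, the integrals over $\mu(\dif x_i)$ of $\ell^2$, $f\ell$, $(f-f')^2$ and $(\sqrt f-\sqrt{f'})^2$ are all $\asymp h_i^a(x)$.
\item[(ii)] We have $\E_{\theta''}[h_i^a]\asymp v_i(a)$. For $J\subset I_k$ and $t\in[0,1]$,
\[
\E_{\theta''}\big[e^{t\sum_Jh_i^a}\big]\le e^{Ct\sum_Jv_i(a)},\qquad \E_{\theta''}\big[e^{-t\sum_Jh_i^a}\big]\le e^{-ct\sum_Jv_i(a)} .
\]
Consequently
\begin{equation}\label{Hmgf}
\E_{\theta''}[e^{H^a/q}]\le e^{C\|a\|^2},\qquad\E_{\theta''}[e^{-H^a}]\le e^{-c\|a\|^2}.
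\end{equation}
\item[(iii)] We have $\KL(P_\theta|P_{\theta'})\asymp\|a\|^2$ and $\int\sqrt{p_\theta p_{\theta'}}\,\dif\mu^d\le e^{-c\|a\|^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The bounds on $f$ are immediate. For any two densities with such bounds the four integrals are comparable, by Taylor's formula and $\int f\ell=\int(f\ell-f+f')$. Moreover $\ell=\partial_ia-\gamma$, where $\gamma=\log(\int e^{\partial_i\theta}/\int e^{\partial_i\theta'})$ satisfies $|\gamma|\le C\int|\partial_ia|$. Since $\int\partial_ia=0$, we get $\int\ell^2=h_i^a+\gamma^2\asymp h_i^a$.

(ii) The conditional density of $X_{N_i}$ given the other coordinates lies between $e^{-2B(\Delta+1)}$ and $e^{2B(\Delta+1)}$. So the conditional mean of $h_i^a$ is $\asymp v_i(a)$. For $0\le h\le4B^2$ we have $e^{th}\le1+Cth$ and $e^{-th}\le1-cth$. The sets $N_i$, $i\in J$, are disjoint, so we may integrate out one factor at a time. For the first bound in (\ref{Hmgf}), use H\"older's inequality across the colour classes. For the second, keep a class that carries at least $\|a\|^2/q$.

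(iii) By (\ref{poincare}), $\Var_{\theta''}(a)\le C\|a\|^2$. By conditional independence, for each $k$,
\[
\Var_{\theta''}(a)\ge\E_{\theta''}[\Var_{\theta''}(a|X_{-I_k})]=\sum_{i\in I_k}\E_{\theta''}[\Var_{\theta''}(\partial_ia|X_{-i})]\ge c\sum_{i\in I_k}v_i(a).
\]
Since $\Theta$ is convex, $\psi(t)=\log\int e^{\theta'+ta}\dif\mu^d$ therefore satisfies $\psi''\asymp\|a\|^2$ on $[0,1]$. The divergence equals $\int_0^1t\psi''(t)\dif t$. The logarithm of the last integral in (iii) equals $-\frac12\int_0^1\min\{t,1-t\}\psi''(t)\dif t$.
\end{proof}

\subsection{Metric entropy}\label{entropy}

\begin{lemma}\label{net}
There is a finite $\mathcal N\subset\Theta$ such that every $\theta\in\Theta$ is within distance $\sqrt{2D}$ of $\mathcal N$, and
\[
\sum_{\theta'\in\mathcal N}e^{-\gamma\|\theta-\theta'\|^2}\le e^{C_\gamma D}\qquad(\theta\in\Theta,\ \gamma>0),
\]
where $C_\gamma$ depends only on $\gamma$.
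\end{lemma}

\begin{proof}
By convexity a finite subset of $\Theta$ can be shrunk towards one of its points, so $M$ is nonincreasing. Thus $M(\epsilon)\le e^{2D}$ for $\epsilon\ge\epsilon_0=\sqrt{2D}$. Taking a maximal $\epsilon$-separated subset, we see that any subset of $\Theta$ of diameter at most $4\epsilon$ is covered by $M(\epsilon)$ sets of diameter at most $2\epsilon$.

Let $\mathcal N$ be a maximal $\epsilon_0$-separated subset of $\Theta$. By repeated halving, a ball of radius $2^j\epsilon_0$, $j\ge1$, contains at most $e^{2Dj}$ of its points. Hence $\mathcal N$ is finite, and the sum is at most
\[
e^{2D}+\sum_{j\ge2}e^{2D(j-\gamma4^{j-1})}\le e^{C_\gamma D}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{rates}]
It suffices to find the order of $D$. In (a), comparison of volumes gives $M(\epsilon)\le9^k$. Under the extra hypothesis it also gives $M(\epsilon)\ge2^k$ when $2\epsilon\le r\sqrt k$.

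In (b), $\|\theta\|^2=d\,\Var_\mu(h)$. In (c), $2(d-1)\|h_{12}\|_{L^2}^2\le\|\theta\|^2\le4d\|h\|_{L^2}^2$, where $h_{12}$ is the component of $h$ with zero marginals. A $\beta$-H\"older ball on $[0,1]^m$ has $L^2$ entropy of order $\eta^{-m/\beta}$ at small scales $\eta$ \citep{KT,YB}. The usual lower bound by disjoint bumps can be made with bumps that have zero marginals.

Let $N(\epsilon)$ be the least number of sets of diameter at most $2\epsilon$ that cover $\Theta$. We conclude that $\log N(\epsilon)\asymp(\sqrt d/\epsilon)^{m/\beta}$ for $\epsilon\le c\sqrt d$, with $m=1$ in (b) and $m=2$ in (c). We have $M(\epsilon)\le N(\epsilon/3)$, and halving gives $N(\epsilon)\le N(2^j\epsilon)M(\epsilon)^j$. Taking $j$ to be a large constant shows that $\log M(\epsilon)$ has the same order as $\log N(\epsilon)$. Hence $D\asymp d^{m/(2\beta+m)}$.
\end{proof}

\subsection{Resampling half of a colour class}

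The next proof adapts the argument of \citet{AAV} for the detectability lemma.

\begin{lemma}\label{block}
Let $A$ be a random half of a uniformly chosen colour class. Then $\Var_\theta(g)\le C\,\E[\Var_\theta(g|X_{-A})]$ for $g\in L^2(P_\theta)$.
\end{lemma}

\begin{proof}
Write $\Pi_S=\E_\theta[\,\cdot\,|X_{-S}]$, and let $\|\cdot\|_2$ be the norm of $L^2(P_\theta)$. The projections $\Pi_i$ and $\Pi_j$ commute unless $i$ and $j$ are neighbours. Number the sites class by class. Let $g_0=g$ have mean zero, and put $g_j=\Pi_jg_{j-1}$.

We have $(1-\Pi_i)g_i=0$. A later projection that commutes with $\Pi_i$ does not increase $\|(1-\Pi_i)g_j\|_2$. Hence
\[
\|(1-\Pi_i)g_d\|_2\le\sum_{j\in N_i\setminus\{i\}}\|g_j-g_{j-1}\|_2 .
\]
By (\ref{poincare}) and Pythagoras' theorem,
\[
\|g_d\|_2^2\le\Gamma\Delta^2\sum_j\|g_j-g_{j-1}\|_2^2=\Gamma\Delta^2(\|g\|_2^2-\|g_d\|_2^2).
\]
It follows that $\|g\|_2\le2(1+\Gamma\Delta^2)\|g-g_d\|_2$. Since $g_d=\Pi_{I_q}\cdots\Pi_{I_1}g$, we also have $\|g-g_d\|_2\le\sum_k\|g-\Pi_{I_k}g\|_2$. Finally, for $A\subset I_k$ the projections $\Pi_A$ and $\Pi_{I_k\setminus A}$ commute and have product $\Pi_{I_k}$. Therefore
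\[
\|g-\Pi_{I_k}g\|_2^2\le\|g-\Pi_Ag\|_2^2+\|g-\Pi_{I_k\setminus A}g\|_2^2 .
\]
Average over the random half $A$ and over $k$.
\end{proof}

\section{From a weak Poincar\'e inequality to a mixing time}\label{appB}

The following is standard; see \citet{ALPW22} for the general theory.

\begin{lemma}\label{wpi}
Let $K$ be $P$-reversible and positive semidefinite, with Dirichlet form $\mathcal E$. Suppose that $\Var_P(g)\le\alpha\mathcal E(g)+\beta$ for all $|g|\le1$, where $\alpha\ge1$. If $\nu\le wP$ is a probability measure and $w\ge2$, then
\[
4\|\nu K^t-P\|_{\TV}^2\le(w-1)^2(e^{-t/\alpha}+\beta).
\]
\end{lemma}

\begin{proof}
Put $g_t=K^t(\dif\nu/\dif P-1)/(w-1)$. It has mean zero and $|g_t|\le1$. Since $K^2\le K$,
\[
\|g_{t+1}\|_2^2\le\|g_t\|_2^2-\mathcal E(g_t)\le(1-1/\alpha)\|g_t\|_2^2+\beta/\alpha .
\]
Iterate, and use $2\|\nu K^t-P\|_{\TV}\le(w-1)\|g_t\|_2$.
\end{proof}

\begin{thebibliography}{99}
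\bibitem[Andrieu et al.(2022)]{ALPW22} C. Andrieu, A. Lee, S. Power and A. Q. Wang. Comparison of Markov chains via weak Poincar\'e inequalities with application to pseudo-marginal MCMC. \emph{Ann. Statist.} 50, 2022.
\bibitem[Andrieu et al.(2024)]{ALPW24} C. Andrieu, A. Lee, S. Power and A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. \emph{Ann. Appl. Probab.} 34, 2024.
\bibitem[Anshu et al.(2016)]{AAV} A. Anshu, I. Arad and T. Vidick. Simple proof of the detectability lemma and spectral gap amplification. \emph{Phys. Rev. B} 93, 2016.
\bibitem[Besag(1975)]{Besag} J. Besag. Statistical analysis of non-lattice data. \emph{The Statistician} 24, 1975.
\bibitem[Beskos and Kamatani(2022)]{BK} A. Beskos and K. Kamatani. MCMC algorithms for posteriors on matrix spaces. \emph{J. Comput. Graph. Statist.} 31, 2022.
\bibitem[Birg\'e(1983)]{Birge} L. Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65, 1983.
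\bibitem[Cancrini et al.(2008)]{CMRT} N. Cancrini, F. Martinelli, C. Roberto and C. Toninelli. Kinetically constrained spin models. \emph{Probab. Theory Related Fields} 140, 2008.
\bibitem[Caracciolo et al.(1994)]{CPS} S. Caracciolo, A. Pelissetto and A. D. Sokal. A general limitation on Monte Carlo algorithms of Metropolis type. \emph{Phys. Rev. Lett.} 72, 1994.
\bibitem[Chewi et al.(2021)]{Chewi} S. Chewi, C. Lu, K. Ahn, X. Cheng, T. Le Gouic and P. Rigollet. Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. \emph{COLT}, 2021.
\bibitem[Dagan et al.(2021)]{DDDK} Y. Dagan, C. Daskalakis, N. Dikkala and A. V. Kandiros. Learning Ising models from one or multiple samples. \emph{STOC}, 2021.
\bibitem[Kamatani(2014a)]{K14a} K. Kamatani. Rate optimality of random walk Metropolis algorithm in high-dimension with heavy-tailed target distribution. arXiv:1406.5392, 2014.
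\bibitem[Kamatani(2014b)]{K14b} K. Kamatani. Efficient strategy for the Markov chain Monte Carlo in high-dimension with heavy-tailed target probability distribution. arXiv:1412.6231, 2014.
\bibitem[Kamatani(2017)]{K17} K. Kamatani. Ergodicity of Markov chain Monte Carlo with reversible proposal. \emph{J. Appl. Probab.} 54, 2017.
\bibitem[Kolmogorov and Tikhomirov(1959)]{KT} A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14, 1959.
\bibitem[Le Cam(1973)]{LeCam} L. Le Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1, 1973.
\bibitem[Lee and Neal(2018)]{LN} C. Lee and P. Neal. Optimal scaling of the independence sampler: theory and practice. \emph{Bernoulli} 24, 2018.
\bibitem[MacKay(2003)]{MacKay} D. J. C. MacKay. \emph{Information Theory, Inference, and Learning Algorithms}. Cambridge University Press, 2003.
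\bibitem[Neykov(2023)]{Neykov} M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. \emph{IEEE Trans. Inform. Theory} 69, 2023.
\bibitem[Polyanskiy et al.(2010)]{PPV} Y. Polyanskiy, H. V. Poor and S. Verd\'u. Channel coding rate in the finite blocklength regime. \emph{IEEE Trans. Inform. Theory} 56, 2010.
\bibitem[Qin(2026)]{Qin} Q. Qin. Decomposition bounds for MCMC with mixture targets: multimodality and heavy-tailedness. arXiv:2611.20513, 2026.
\bibitem[Roberts et al.(1997)]{RGG} G. O. Roberts, A. Gelman and W. R. Gilks. Weak convergence and optimal scaling of random walk Metropolis algorithms. \emph{Ann. Appl. Probab.} 7, 1997.
\bibitem[Wu et al.(2022)]{WSC} K. Wu, S. Schmidler and Y. Chen. Minimax mixing time of the Metropolis-adjusted Langevin algorithm for log-concave sampling. \emph{J. Mach. Learn. Res.} 23, 2022.
\bibitem[Wu(2006)]{Wu} L. Wu. Poincar\'e and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. \emph{Ann. Probab.} 34, 2006.
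\bibitem[Yang and Barron(1999)]{YB} Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27, 1999.
\end{thebibliography}

\end{document}
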